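\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\NN}{\operatorname{NN}}
\newcommand{\BNN}{\operatorname{BNN}}
\newcommand{\Cover}{\mathsf C}
\newcommand{\E}{\mathbb E}

\title{Short Proofs for Boolean Nearest-Neighbour Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider how many points of the Boolean cube must serve as prototypes if
the nearest-neighbour rule is to compute a given Boolean function. Anthony
showed that, for symmetric functions, this number is approximated by a
weighted vertex cover, and that for a uniformly random symmetric function it
is asymptotic to $11/20$ of the cube.

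We give a short proof of both statements. One sparse set of prototypes, the
same for every function, yields the approximation, and one linear recurrence
yields both the constant and the concentration. The argument also removes a
logarithmic factor from the approximation error, answering a question of
Anthony.

We then prove his two-point limit for uniformly random Boolean functions
without quoting a percolation theorem or computing factorial moments. We end
with a brief derivation of his covering formula for threshold functions.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A Boolean function $f$ on $\cube$ can be stored as a list of labelled points,
called prototypes, and evaluated by looking up the label of the prototype
nearest to the input. The length of the shortest such list is $\NN(f)$ if
real prototypes are allowed, and $\BNN(f)$ if they must be vertices of the
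cube. Our concern is the typical size of $\BNN(f)$.

Hajnal, Liu, and Tur\'an \cite{HLT22} developed the basic theory of both
measures. DiCicco, Podolskii, and Reichman \cite{DPR25} obtained lower bounds
from the connected components of $f^{-1}(1)$, and Kilic, Sima, and Bruck
\cite{KSB23} constructed small real representations of symmetric functions.
Anthony \cite{Ant26} then determined $\BNN$ exactly for symmetric threshold
functions, in terms of covering numbers, and asymptotically for random
functions and for random symmetric functions. His paper does not name a
single main theorem. We take as the main theorem the last of these, which has
the longest proof: a uniformly random symmetric function $F$ satisfies
\[
 \frac{\BNN(F)}{2^n}\longrightarrow\frac{11}{20}
\]
in probability and in mean. We prove it together with the deterministic
approximation behind it and its extension to biased layer changes
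\cite[Theorems~8.3 and~8.5, Corollary~8.10]{Ant26}. We also prove the other
two results. The only earlier proofs we know are those in \cite{Ant26}.

For symmetric functions we keep Anthony's lower-bound argument, and his plan
of supplementing complete Hamming layers by a sparse set. Two observations
shorten the rest. First, the sparse set need not depend on the function: any
set that contains an upper and a lower neighbour of each point will do. This
replaces the separate treatment of extreme layers, the candidate sets, and
the rounding of a fractional cover. Such sets come from the asymmetric
covering codes of Cooper, Ellis, and Kahng \cite{CEK02}, and they reduce the
error from $O(2^n\log n/n)$ to the optimal $O(2^n/n)$.

Second, the greedy choice of layers to omit obeys a linear recurrence whose
conditional expectation is a contraction. The fixed point gives the constant,
as $\frac34-2\cdot\frac1{10}$, and the contraction gives concentration. A
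telescoping sum shows that the greedy choice is nearly optimal for every
symmetric function. There is then no need for an infinite model, a truncated
selection rule, a bound on path lengths, or a binomial tail estimate.

For uniformly random functions, Anthony uses Sapozhenko's theorem on site
percolation \cite{Sap75} and the multivariate factorial-moment criterion. We
keep his reduction to percolation, but show that a first-moment estimate and
a bound on pairs of events suffice. For threshold functions the argument is
essentially his, with one lemma fewer. We do not revisit his counting bounds
for voting rules or his monotone extensions.

All statements about $\BNN$ in our theorems are proved from the definitions.
The comparison with $\NN$ quotes a theorem of \cite{KSB23}, as it does in
\cite{Ant26}. Sections~\ref{sec:definitions} and~\ref{sec:structure} contain
the notation and one structural lemma. Section~\ref{sec:symmetric} proves the
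main theorem. Sections~\ref{sec:uniform} and~\ref{sec:threshold}, which are
independent of it, deal with uniformly random functions and threshold
functions, and Section~\ref{sec:open} lists some remaining questions.

\section{Definitions and notation}
\label{sec:definitions}

We regard $\cube$ as a graph, with Hamming distance $d_H$ and Hamming weight
$|x|$. A neighbour of $x$ is \emph{upper} or \emph{lower} according as its
weight is $|x|+1$ or $|x|-1$. The ball $B(x)$ consists of $x$ and its
neighbours, and the \emph{layer} $L_w$ consists of the points of weight $w$.
A function is \emph{symmetric} if it is constant on each layer. The
\emph{density} of a subset of a cube is the fraction of the cube it occupies.

A non-empty set $S\subseteq\cube$ of \emph{prototypes} \emph{represents}
$f:\cube\to\{0,1\}$ if $f(p)=f(x)$ whenever $p$ is a point of $S$ closest to
$x$. The least size of such a set is $\BNN(f)$. Similarly, $\NN(f)$ is the
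least number of labelled points of $\mathbb R^n$ such that, for each
$x\in\cube$, all those closest to $x$ in Euclidean distance have label
$f(x)$.

Implicit constants are absolute, and ``with high probability'' means with
probability tending to one as $n\to\infty$.

\section{Structural constraints}
\label{sec:structure}

All our lower bounds use the following lemma. Part~1 is
\cite[Proposition~4.1]{Ant26}. Part~2 is \cite[Lemma~4.2]{Ant26}, and goes
back to \cite{DPR25}.

\begin{lemma}\label{lem:structure}
Suppose that $S$ represents $f$.
\begin{enumerate}
 \item If $x\in S$ and $y$ is a neighbour of $x$ with $f(y)\ne f(x)$, then
 $y\in S$.
 \item If $p$ is a prototype closest to $x$, then $f$ is constant on every
 shortest path from $x$ to $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Part~1, if $y\notin S$ then $x$ is a prototype closest to $y$, and has the
wrong value. In Part~2, the triangle inequality shows that $p$ is a closest
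prototype to every point of the path.
\end{proof}

\section{Symmetric functions: omitted layers and typical complexity}
\label{sec:symmetric}

Let $f$ be symmetric and $n\geq2$. For $1\leq i\leq n$, put $D_i=1$ if $f$
has different values on $L_{i-1}$ and $L_i$, and $D_i=0$ otherwise. An index
with $D_i=1$ is a \emph{transition}. Its \emph{pair} is $L_{i-1}\cup L_i$,
which has size $t_i=\binom{n+1}i$. A \emph{run} is a maximal union of
consecutive layers on which $f$ is constant.

A transition $i$ is \emph{isolated} if $2\leq i\leq n-1$ and
$D_{i-1}=D_{i+1}=0$. Let $G_f$ be the graph on the isolated transitions that
joins indices differing by $2$, and give vertex $i$ the weight $t_i$.
Anthony's quantity $W_n(f)$ is the size of the union of the pairs of the
non-isolated transitions, plus the least weight of a vertex cover of $G_f$.

It is easier to count what is left out. Let $\partial f$ be the union of the
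pairs of all transitions, and let $\alpha(f)$ be the greatest weight of an
independent set in $G_f$. The pair of an isolated transition meets no other
transition's pair, and vertex covers are the complements of independent sets.
Hence
\begin{equation}\label{eq:W}
 W_n(f)=|\partial f|-\alpha(f).
\end{equation}

\subsection{The deterministic approximation}

The construction in the next lemma is that of Cooper, Ellis, and Kahng
\cite[Section~2.1]{CEK02}, specialised to radius one.

\begin{lemma}\label{lem:code}
There is a set $A\subseteq\cube$ of density at most $64/n$ such that every
point has a neighbour in $A$ in each layer adjacent to its own.
\end{lemma}

\begin{proof}
Call $K$ a \emph{code} if every point outside $K$ has an upper neighbour in
$K$. It suffices to find a code of density at most $16/n$. We then obtain $A$
by adding an upper neighbour of each member other than $1^n$, and closing the
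result under complementation of all coordinates.

For $n\leq16$, take the whole cube. For $n>16$, put $k=\lceil n/2\rceil$ and
$l=n-k\geq n/3$. By induction there is a code $K'\subseteq\{0,1\}^l$ of
density at most $48/n$. Put each point of $\{0,1\}^k$ in a set $R$
independently with probability $8/n$, and let $T$ be the set of points of
$\{0,1\}^k$ with no upper neighbour in $R$. The expected density of $T$ is
\[
 2^{-k}\sum_{j=0}^k\binom kj\Bigl(1-\frac8n\Bigr)^j
 =\Bigl(1-\frac4n\Bigr)^k\leq e^{-2}<\frac16.
\]
The set $(R\times\{0,1\}^l)\cup(T\times K')$ is always a code, and its
expected density is at most $8/n+\frac16\cdot48/n=16/n$.
\end{proof}

\begin{theorem}[Approximation]\label{thm:approximation}
Every symmetric function $f$ of $n\geq2$ variables satisfies
\[
 W_n(f)\leq\BNN(f)\leq W_n(f)+64\,\frac{2^n}n.
\]
\end{theorem}

\begin{proof}
For the lower bound, let $S$ represent $f$. The pair of a transition induces
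a connected subgraph in which every edge changes the value of $f$. By Part~1
of Lemma~\ref{lem:structure}, it lies inside $S$ or misses $S$. Let $J$ be
the set of transitions whose pairs miss $S$. By Part~2, every run meets $S$.
The pair of a non-isolated transition contains a one-layer run, so every
member of $J$ is isolated. The pairs of isolated transitions $i$ and $i+2$
together contain the run $L_i\cup L_{i+1}$, so $J$ is independent in $G_f$.
Thus $|S|\geq|\partial f|-\alpha(f)$.

For the upper bound, take an independent set $J$ of weight $\alpha(f)$, and
call the layers $L_{i-1},L_i$ with $i\in J$ \emph{omitted}. Members of $J$
lie between $2$ and $n-1$ and differ by at least $3$. The omitted layers
therefore form blocks of exactly two, with a non-omitted layer on each side.
With $A$ as in Lemma~\ref{lem:code}, let
\[
 S=\{x\in\partial f\cup A:\text{the layer of $x$ is not omitted}\}.
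\]
Then $|S|\leq W_n(f)+|A|$, and we claim that $S$ represents $f$.

The pair of each transition lies inside $S$ or misses $S$, so no edge leaving
$S$ changes the value of $f$. Hence every point within distance $1$ of $S$ is
classified correctly.

Let $x\in L_w$ be any other point. By the choice of $A$, each layer adjacent
to $L_w$ is omitted. The block structure then shows that $L_w$ is not
omitted, and that $L_{w-2}$ and $L_{w+2}$ are omitted whenever they exist.
All prototypes at distance $2$ from $x$ therefore lie in $L_w$, and have the
value $f(x)$. There is at least one, because any neighbour of $x$ has a
neighbour in $A\cap L_w\subseteq S$.
\end{proof}

\begin{remark}\label{rem:gap}
Let $\Delta_n$ be the largest value of $\BNN(f)-W_n(f)$ over symmetric $f$.
Anthony proves that $\Delta_n\geq(2/3-o(1))2^n/n$
\cite[Proposition~8.4]{Ant26}, and asks for the order of $\Delta_n$
\cite[Section~9]{Ant26}. By Theorem~\ref{thm:approximation}, the answer is
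$\Delta_n=\Theta(2^n/n)$.
\end{remark}

\subsection{The limiting proportion}

For a uniformly random symmetric function, $D_1,\ldots,D_n$ are independent
uniform bits. We allow them an arbitrary bias.

\begin{theorem}[Typical complexity]\label{thm:main}
Let $\theta\in[0,1]$, and let $F$ be a random symmetric function for which
$D_1,\ldots,D_n$ are independent with $\Pr(D_i=1)=\theta$. Then
\[
 \E\left(\frac{\BNN(F)}{2^n}-c(\theta)\right)^2=O(n^{-1/2}),
 \qquad
 c(\theta)=\frac{\theta^2(\theta^2-5\theta+5)}{1+\theta-\theta^2}.
\]
In particular, $\BNN(F)/2^n$ tends to $c(\theta)$ in probability, and its
expectation has the same limit. For a uniformly random symmetric function the
limit is $11/20$, and with high probability
\[
 \frac{\BNN(F)}{\NN(F)}\geq\left(\frac{11}{10}-o(1)\right)\frac{2^n}n.
\]
\end{theorem}

\begin{proof}
Write $X\approx Y$ if $\E(X-Y)^2=O(4^n/\sqrt n)$. By the triangle inequality
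in $L^2$, such relations may be added and chained.
Theorem~\ref{thm:approximation} and \eqref{eq:W} give
$\BNN(F)\approx|\partial F|-\alpha(F)$. We estimate the two terms, using
$\max_w\binom nw\leq\max_it_i=O(2^n/\sqrt n)$.

For $1\leq w\leq n-1$, the layer $L_w$ lies outside $\partial F$ exactly when
$D_w=D_{w+1}=0$. These events have probability $(1-\theta)^2$, and two of
them are independent if their indices differ by at least $2$. The total size
of these outside layers thus has variance at most
$3\cdot2^n\max_w\binom nw$. The end layers contain only two points, so
\begin{equation}\label{eq:boundary}
 |\partial F|\approx\bigl(1-(1-\theta)^2\bigr)2^n.
\end{equation}

To estimate $\alpha(F)$, choose an independent set greedily. Put $U_0=U_1=0$.
For $2\leq i\leq n-1$, put $U_i=1$ if $i$ is an isolated transition and
$U_{i-2}=0$, and put $U_i=0$ otherwise. (The chosen set is the complement of
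the canonical cover in \cite{Ant26}.) Any independent set $J$ maps into the
chosen set: send $i$ to itself if $U_i=1$, and to $i-2$ otherwise. The map is
injective because $J$ cannot contain both $i$ and $i-2$. Since the sequence
$(t_i)$ is unimodal,
\begin{equation}\label{eq:greedy}
 0\leq\alpha(F)-\sum_{i=0}^{n-1}t_iU_i
 \leq\sum_{i=2}^{n-1}|t_i-t_{i-2}|\leq4\max_it_i.
\end{equation}

Now $U_{i-2}=1$ implies $D_{i-1}=0$, so the greedy rule can be written as
\[
 U_i=D_i(1-D_{i+1})(1-D_{i-1}-U_{i-2}).
\]
In particular, $U_i$ depends only on $D_1,\ldots,D_{i+1}$, and the last
factor only on $D_1,\ldots,D_{i-1}$. Put $\rho=\theta(1-\theta)\leq1/4$, and
let $\E_k$ denote expectation given $D_1,\ldots,D_k$. For $i\geq k+2$ we
obtain $\E_kU_i=\rho(1-\theta-\E_kU_{i-2})$, that is,
\[
 \E_kU_i-u=-\rho\,(\E_kU_{i-2}-u),
 \qquad\text{where }u=\frac{\rho(1-\theta)}{1+\rho}.
\]
Hence $|\E_kU_i-u|\leq2^{k+1-i}$ by induction on $i$, the bound being trivial
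for $i\leq k+1$. For $j\leq i$, conditioning with $k=j+1$ gives
$|\E(U_i-u)(U_j-u)|\leq4\cdot2^{j-i}$. Therefore
\[
 \E\Bigl(\sum_{i=0}^{n-1}t_i(U_i-u)\Bigr)^2
 \leq4\sum_{i,j}t_it_j2^{-|i-j|}
 \leq12\cdot2^{n+1}\max_it_i.
\]
As $\sum_{i=0}^{n-1}t_i=2^{n+1}-n-2$, this and \eqref{eq:greedy} show that
$\alpha(F)\approx2u\cdot2^n$. Together with \eqref{eq:boundary}, this proves
the first assertion, since
\[
 1-(1-\theta)^2-\frac{2\theta(1-\theta)^2}{1+\theta-\theta^2}=c(\theta).
\]
At $\theta=1/2$ the left side is $3/4-2/10=11/20$.

Finally, Kilic, Sima, and Bruck \cite[Theorem~3]{KSB23} proved that, for
every symmetric $f$, $\NN(f)$ is at most the number of runs. That number is
$1+\sum_iD_i$, which is $(1/2+o(1))n$ with high probability when
$\theta=1/2$. The bound on the ratio follows.
\end{proof}

\section{Uniformly random functions}
\label{sec:uniform}

We next prove \cite[Theorem~7.1]{Ant26}. Put $M=2^n$.

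\begin{theorem}[Two-point limit]\label{thm:uniform}
Let $F$ be a uniformly random Boolean function on $\cube$, let
$X_n=\BNN(F)/M$, and let $p=(1-e^{-1/2})^2$. For each $0<\varepsilon<1/2$,
\[
 \Pr\bigl(|X_n-\tfrac12|<\varepsilon\bigr)\to1-p,
 \qquad
 \Pr(1-\varepsilon<X_n\leq1)\to p,
 \qquad
 \E X_n\to\frac{1+p}2.
\]
\end{theorem}

We start with Anthony's reduction. Give $x$ the \emph{colour}
$F(x)+|x|\bmod2$. The colours are independent uniform bits, and an edge
changes the value of $F$ exactly when its ends have the same colour. A
\emph{cluster} is a component of the subgraph induced by a colour class. A
\emph{centre} is a point $x$ such that $B(x)$ has only one colour.

\begin{lemma}\label{lem:clusters}
A set representing $F$ is a union of clusters and contains every centre. If a
cluster contains no centre, then its complement represents $F$.
\end{lemma}

\begin{proof}
The first sentence follows from the two parts of Lemma~\ref{lem:structure},
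since every edge at a centre changes the value of $F$. If a cluster $C$ has
no centre, each $x\in C$ has a neighbour outside $C$. Every such neighbour
has the other colour, and hence the value $F(x)$.
\end{proof}

We need much less than a description of all the clusters. The next proof uses
disjoint detours, a standard device in percolation on the cube; compare the
treatment of edge percolation in \cite[Section~4]{MSW21}.

\begin{lemma}\label{lem:giant}
With high probability there are clusters $C_0$ and $C_1$, of colours $0$ and
$1$, whose union contains every centre and all but at most $M/n^2$ points.
\end{lemma}

\begin{proof}
Say that $x$ and $y$ are \emph{$a$-linked} if they are joined by a walk whose
internal vertices all have colour $a$. Suppose first that $d_H(x,y)\leq3$,
and fix a shortest path between them. Flipping any one coordinate on which
$x$ and $y$ agree turns it into a path from a neighbour of $x$ to a neighbour
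of $y$. This gives at least $n-3$ disjoint paths, each with at most four
vertices. So $x$ and $y$ fail to be $a$-linked with probability at most
$(15/16)^{n-3}$.

For arbitrary $x$ and $y$, fix a shortest path $x=x_0,\ldots,x_d=y$. Except
with probability at most
\[
 \eta=(n+1)2^{-n-1}+n(n+1)^2(15/16)^{n-3},
\]
each $B(x_i)$ contains a point $y_i$ of colour $a$, and each point of
$B(x_{i-1})$ is $a$-linked to each point of $B(x_i)$. Then $x$ is $a$-linked
to $y$ by way of $y_1,\ldots,y_{d-1}$.

Call a point of colour $a$ \emph{bad} if there is a point of $B(0^n)$ to
which it is not $a$-linked. A given point $x$ is bad with probability at most
$2(n+1)\eta$. The same bound holds conditionally on $x$ being a centre of
colour $a$, because recolouring $B(x)$ with $a$ destroys no $a$-link. The
expected number of centres is $1$, and $\eta$ is exponentially small. By
Markov's inequality, with high probability no centre is bad and at most
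$M/n^2$ points are bad. Also with high probability, $B(0^n)$ contains a point
of each colour. The clusters of two such points contain every point that is
not bad.
\end{proof}

The last lemma is an instance of the principle that two moments suffice for
Poisson approximation \cite{AGG89}. Only the probability of no occurrence is
needed, and we compute it directly.

\begin{lemma}\label{lem:poisson}
The probability that there is no centre of a specified colour tends to
$e^{-1/2}$. The probability that there is no centre at all tends to $e^{-1}$.
\end{lemma}

\begin{proof}
List the points as $x_1,\ldots,x_M$, and let $E_k$ be the event that $x_k$ is
a centre of the kind in question. Its probability $q$ is $1/(2M)$ or $1/M$,
respectively. Each ball meets at most $n^2$ others, and two distinct balls
share at most two points. In particular, $\Pr(E_j\cap E_k)\leq4/M^2$ for
$j\ne k$.

Let $N_k$ be the event that none of $E_1,\ldots,E_k$ occurs. Let $N'$ be the
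event that no $E_j$ occurs with $j<k$ and $B(x_j)\cap B(x_k)=\varnothing$. By
independence, $\Pr(E_k\cap N')=q\Pr(N')$. Replacing $N'$ by $N_{k-1}$ lowers
each side by at most $4n^2/M^2$, so
\[
 \bigl|\Pr(N_k)-(1-q)\Pr(N_{k-1})\bigr|\leq4n^2/M^2.
\]
Iterating gives $|\Pr(N_M)-(1-q)^M|\leq4n^2/M\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
A function with $\BNN(f)\leq M/n^2$ is determined by a list of
$\lfloor M/n^2\rfloor$ labelled points, with repetition allowed. At most
$(2M)^{M/n^2}=2^{o(M)}$ of the $2^M$ functions are of this kind. So with high
probability $\BNN(F)>M/n^2$, each colour class has size $(1/2+o(1))M$, and
the conclusion of Lemma~\ref{lem:giant} holds. In that event $C_0$ and $C_1$
have size $(1/2+o(1))M$, and every representing set meets, and hence
contains, at least one of them.

Now apply Lemma~\ref{lem:clusters}. If centres of both colours exist, every
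representing set contains $C_0\cup C_1$, so $X_n=1-o(1)$. Otherwise the
complement of $C_0$ or of $C_1$ represents $F$, so $X_n=1/2+o(1)$. By
Lemma~\ref{lem:poisson}, the first alternative has probability tending to
$1-2e^{-1/2}+e^{-1}=p$. This gives the two probability limits, and the limit
of the expectation follows because $0\leq X_n\leq1$.
\end{proof}

\section{Threshold functions and covering designs}
\label{sec:threshold}

Let $TH_t^n(x)=1$ exactly when $|x|\geq t$. Let $\Cover(n,b,s)$ be the least
number of $b$-subsets of an $n$-set, called blocks, such that each $s$-subset
lies in a block. The following is \cite[Theorem~5.1]{Ant26}. We follow the
proof given there, except that the two containments, first used in
\cite{HLT22}, are read off from Lemma~\ref{lem:structure}.

\begin{theorem}[Covering formula]
If $1\leq t\leq n$ and $r=\min\{t,n-t+1\}$, then
$\BNN(TH_t^n)=\Cover(n,2r-1,r)+1$.
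\end{theorem}

\begin{proof}
Complementing all coordinates and the output exchanges $t$ with $n-t+1$ and
preserves $\BNN$, so assume that $t=r$. Identify points with sets.

Given a representation, take $y\subset x$ with $|y|=t-1$ and $|x|=t$, and let
$p$ and $q$ be prototypes closest to $x$ and $y$, respectively. Deleting an
element from $x$, or adding one to $y$, changes the function value. By Part~2
of Lemma~\ref{lem:structure}, $q\subseteq y\subset x\subseteq p$. Since $q$
has value $0$,
\[
 |p|-t=d_H(x,p)<d_H(x,q)\leq t.
\]
Thus the prototypes of value $1$ and size at most $2t-1$ cover all $t$-sets.
Enlarging them to size $2t-1\leq n$ shows that they number at least
$\Cover(n,2t-1,t)$, and $q$ is one further prototype.

Conversely, take $\varnothing$ together with the blocks $B$ of an optimal
covering. The difference $d_H(x,B)-d_H(x,\varnothing)=2t-1-2|x\cap B|$ is
never zero, and it is negative for some block exactly when $|x|\geq t$.
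\end{proof}

\section{Open problems}
\label{sec:open}

\paragraph{The approximation gap.}
By Remark~\ref{rem:gap}, $n\Delta_n/2^n$ lies between $2/3-o(1)$ and $64$. We
have not tried to optimise the upper constant, and we do not know whether the
ratio converges. Anthony's problem of describing the symmetric functions with
$\BNN(f)=W_n(f)$ also remains.

\paragraph{Fluctuations.}
Theorem~\ref{thm:main} bounds the typical deviation of $\BNN(F)/2^n$ from
$c(\theta)$ by $O(n^{-1/4})$. For $0<\theta<1$ one may ask for a limit law on
this scale. The errors in Theorem~\ref{thm:approximation} and
\eqref{eq:greedy} are of smaller order, so this is a question about
$|\partial F|-\sum_it_iU_i$ alone.

\end{document}
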